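\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{them}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Strong BCQ and Nonlinear Metric Subregularity of Nonconvex Generalized Equations in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, He and Wei characterized metric subregularity of a subsmooth generalized equation in an Asplund space by a strong basic constraint qualification (BCQ). We first obtain such a characterization in every Banach space. We then extend it to subregularity with respect to a concave gauge $\varphi$, and determine the exact modulus, for data that are subsmooth with a modulus $\omega$ satisfying
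\[
\int_0^1\frac{\varphi(t\omega(t))}{t\omega(t)}\,d\omega(t)<+\infty .
\]
For every pair $(\varphi,\omega)$ that violates this condition, the characterization fails in dimension at most two. As an application, a $C^{1,1}$ equation between Banach spaces that is H\"older subregular with an exponent greater than $1/2$ is metrically subregular.
\end{abstract}

\section{Introduction}

Throughout the paper, $F:X\rightrightarrows Y$ is a multifunction with closed graph between Banach spaces, $A\subset X$ is closed and $b\in Y$. We study the generalized equation with constraint
\[
b\in F(x),\qquad x\in A. \tag{GEC}
\]
Its solution set is denoted by $S$, its residual by $r(x):=d(b,F(x))+d(x,A)$, and $a$ is a fixed point of $S$. We ask when an estimate
\begin{equation}\label{sub}
d(x,S)\le\tau\varphi(r(x))\quad\text{for all $x$ near $a$}
\end{equation}
is equivalent to a constraint qualification, that is, to a representation of the normals to $S$ by multipliers of controlled size. The choice $\varphi(s)=s$ gives metric subregularity, and $\varphi(s)=s^q$ gives H\"older subregularity.

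For $\varphi(s)=s$ and convex data, Zheng and Ng \cite{ZN07} answered this question by means of the strong BCQ. Subsmooth data were treated in \cite{ZN08,ZN09,HYZ}. Huang, He and Wei \cite[Theorem 4.4]{HHW} proved the following result. If $X$ is an Asplund space, $F$ is $\mathcal L$-subsmooth at $(a,b)$ and $A$ is subsmooth at $a$, then metric subregularity at $a$ holds exactly when there is $\tau>0$ with
\begin{equation}\label{old}
\hat N(S,z)\cap B_{X^*}\subset\tau\big(D_c^*F(z,b)(B_{Y^*})+N_c(A,z)\cap B_{X^*}\big)
\end{equation}
for all $z\in S$ near $a$. Later, Wei, Th\'era and Yao gave primal criteria for composite-convex inequalities \cite{WTY22}, and necessary conditions of BCQ type whose validity characterizes Asplund spaces \cite{WTY25}. These results concern the linear estimate.

For nonlinear $\varphi$, growth of convex functions has a well-known dual description \cite{CJZ}. General closed multifunctions were studied by Kruger \cite{K1,K2} and by Cuong and Kruger \cite{CK}. Their criteria need no subsmoothness, but they are of a different kind: they bound slopes or coderivatives from below at points outside $S$, and do not represent normals to $S$. We know of no BCQ characterization of \eqref{sub} for nonconvex data and nonlinear $\varphi$.

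We improve \cite[Theorem 4.4]{HHW} in two steps. Theorem \ref{linear} keeps its assumptions on $F$ and $A$ and removes the Asplund assumption, by putting $\partial_c d(\cdot,S)(z)$ on the left of \eqref{old}. Our main result, Theorem \ref{main}, characterizes \eqref{sub} and its best constant for a general concave $\varphi$, again in all Banach spaces. There the data are subsmooth near the reference point with a modulus $\omega$, and
\begin{equation}\label{int}
I(\varphi,\omega):=\int_0^1\frac{\varphi(t\omega(t))}{t\omega(t)}\,d\omega(t)<+\infty .
\end{equation}
This condition holds for every $\omega$ when $\varphi$ is linear, and for every $\varphi$ when the data are convex. For $\omega(t)=Lt^\alpha$ and $\varphi(s)=s^q$ it means $q>1/(1+\alpha)$. Theorem \ref{sharp} gives a counterexample for each pair with $I(\varphi,\omega)=+\infty$. Thus \eqref{int} describes exactly the pairs for which the characterization is true.

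\section{Preliminaries}

Products of Banach spaces carry the sum norm. We write $B_Z$ for the closed unit ball of a Banach space $Z$, $B(x,\delta)$ for an open ball, and $d_C:=d(\cdot,C)$. Let $C\subset Z$ be closed and $z\in C$. A vector $h$ belongs to the contingent cone $T(C,z)$ if $z+t_nh_n\in C$ for some $t_n\downarrow0$ and $h_n\to h$. It belongs to the Clarke tangent cone $T_c(C,z)$ if for all $z_n\to z$ in $C$ and all $t_n\downarrow 0$ there are $h_n\to h$ with $z_n+t_nh_n\in C$. The Clarke normal cone $N_c(C,z)$ is the negative polar of $T_c(C,z)$. The Fr\'echet normal cone $\hat N(C,z)$ consists of those $z^*$ for which $\la z^*,x-z\ra\le o(\|x-z\|)$ as $x\to z$ in $C$. The Clarke coderivative is
\[
D_c^*F(u,v)(y^*):=\{u^*\in X^*:(u^*,-y^*)\in N_c(\gph F,(u,v))\}.
\]
For a locally Lipschitz function $f$, the symbols $f^\circ$ and $\partial_cf$ denote the Clarke directional derivative and subdifferential. We use Ekeland's variational principle \cite{E} and the basic calculus of \cite[Chapter 2]{C}. By \cite[Corollary 1.96]{M} and \cite[Proposition 2.4.2]{C},
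\begin{equation}\label{three}
\hat N(C,z)\cap B_{Z^*}\subset\partial_cd_C(z)\subset N_c(C,z)\cap B_{Z^*}.
\end{equation}

The first lemma is the approximate projection theorem of Zheng and Ng \cite[Theorem 3.1]{ZN08}, with the normal located in $\partial_cd_C$.

\begin{lem}\label{proj}
Let $C\subset Z$ be nonempty and closed, $x\notin C$ and $\gamma\in(0,1)$. There are $z\in C$ and $z^*\in\partial_cd_C(z)$ with
\[
\gamma\|x-z\|\le\min\{d_C(x),\la z^*,x-z\ra\}.
\]
If $Z$ is an Asplund space, one can take $z^*\in\hat N(C,z)\cap B_{Z^*}$.
\end{lem}

\begin{proof}
The Asplund case is in \cite{ZN08}. In general, choose $\eps>0$ with $(1-\eps)/(1+\eps)\ge\gamma$. Ekeland's principle gives $z\in C$ with $\gamma\|x-z\|\le d_C(x)$ that minimizes $\|x-\cdot\|+\eps\|\cdot-z\|$ on $C$. By exact penalization, $z$ minimizes the sum of this function and $(1+\eps)d_C$ on $Z$. Hence $\|(1+\eps)z^*-j\|\le\eps$ for some $z^*\in\partial_cd_C(z)$ and some $j\in Z^*$ with $\la j,x-z\ra=\|x-z\|$. This $z^*$ has the required property.
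\end{proof}

The second lemma is due to Treiman \cite{T}; see also \cite[Theorem 1.9]{M}.

\begin{lem}\label{treiman}
Let $C$ be a closed subset of a Banach space and $z\in C$. If $d(h,T(C,\tilde z))\to0$ as $\tilde z\to z$ in $C$, then $h\in T_c(C,z)$.
\end{lem}

A \emph{gauge} is a continuous, strictly increasing, concave function $\varphi:[0,+\infty)\to[0,+\infty)$ with $\varphi(0)=0$. We put $\varphi(+\infty):=+\infty$. A gauge is subadditive, and $\varphi(s)/s$ is nonincreasing. In particular,
\begin{equation}\label{gauge}
\min\{1,c\}\varphi(s)\le\varphi(cs)\le\max\{1,c\}\varphi(s)\quad(c,s\ge0),\qquad s\le\frac{\varphi(s)}{\varphi(1)}\quad(0\le s\le1).
\end{equation}
We call (GEC) \emph{$\varphi$-subregular at $a$} if \eqref{sub} holds for some $\tau>0$. The infimum of all such $\tau$ is denoted by $\tau_\varphi(a)$, with $\inf\emptyset=+\infty$. For $\varphi(s)=s$ we say \emph{metrically subregular} and write $\tau(a)$.

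We need two forms of the subsmoothness of Aussel, Daniilidis and Thibault \cite{ADT}. We say that (GEC) is \emph{subsmooth along $S$ at $a$} if for each $\eps>0$ there is $\delta>0$ such that
\begin{equation}\label{along}
\la u^*,x-z\ra-\la y^*,y-b\ra\le\eps(\|x-z\|+\|y-b\|),\qquad \la w^*,x'-z\ra\le\eps\|x'-z\|
\end{equation}
for all $z\in S\cap B(a,\delta)$, $(x,y)\in\gph F\cap B((a,b),\delta)$ and $x'\in A\cap B(a,\delta)$, and all $(u^*,-y^*)\in N_c(\gph F,(z,b))$ and $w^*\in N_c(A,z)$ of norm at most one. The first inequality, required for all $z\in F^{-1}(b)\cap B(a,\delta)$, is the $\mathcal L$-subsmoothness of $F$ used in \cite{ZN09,HHW}. The second holds when $A$ is subsmooth at $a$. So the assumptions of \cite[Theorem 4.4]{HHW} imply subsmoothness along $S$.

Now let $\omega$ be a gauge or $\omega\equiv0$. A closed set $C\subset Z$ is \emph{$\omega$-subsmooth near} $c\in C$ if
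\[
\la u^*,x-u\ra\le\|x-u\|\,\omega(\|x-u\|)
\]
for all $x,u\in C$ near $c$ and all $u^*\in N_c(C,u)\cap B_{Z^*}$. We call (GEC) \emph{$\omega$-subsmooth near $a$} if $\gph F$ and $A$ have this property near $(a,b)$ and $a$, respectively. Convex sets admit $\omega\equiv0$, and prox-regular subsets of Hilbert spaces admit a linear $\omega$.

For gauges $\varphi$ and $\omega$, define $\ell_k$ by $\omega(\ell_k)=2^{-k}\omega(1)$ for $k\ge0$, and put
\begin{equation}\label{notation}
\mu(t):=\varphi(t\omega(t)),\qquad g(t):=\frac{\mu(t)}{t\omega(t)},\qquad \eta_k:=\frac{\mu(\ell_k)}{\ell_k}=\omega(\ell_k)g(\ell_k).
\end{equation}
By concavity, $\ell_{k+1}\le\ell_k/2$ and $g$ is nonincreasing. For $\omega\equiv0$ we put $\ell_k:=2^{-k}$, $\mu:=0$, $\eta_k:=0$ and $I(\varphi,\omega):=0$.

\begin{lem}\label{series}
One has $I(\varphi,\omega)<+\infty$ if and only if $\sum_k\eta_k<+\infty$. In that case $\mu(t)=o(t)$ as $t\downarrow0$.
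\end{lem}

\begin{proof}
We may assume that $\omega$ is a gauge. Monotonicity of $g$ gives $\eta_k/2\le\int_{\ell_{k+1}}^{\ell_k}g\,d\omega\le\eta_{k+1}$. For $t\in[\ell_{k+1},\ell_k]$ it also gives $\mu(t)/t=\omega(t)g(t)\le2\eta_{k+1}$.
\end{proof}

\section{Strong BCQs with a gauge for nonconvex (GEC)}

In this section we define the constraint qualifications and show how to produce the multipliers they require. For $z\in S$, let $\cN(z)$ stand for one of the sets
\[
\hat N(S,z)\cap B_{X^*},\qquad\partial_cd_S(z),\qquad N_c(S,z)\cap B_{X^*}.
\]
We speak of the \emph{Fr\'echet}, \emph{metric} and \emph{Clarke sense}, respectively. By \eqref{three}, each condition below is weakest in the Fr\'echet sense and strongest in the Clarke sense.

A \emph{multiplier} is a tuple $m=(u,v,w,u^*,y^*,w^*)$ with
\[
(u,v)\in\gph F,\quad w\in A,\quad y^*\in B_{Y^*},\quad u^*\in D_c^*F(u,v)(y^*),\quad w^*\in N_c(A,w)\cap B_{X^*}.
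\]
We put $m^*:=u^*+w^*$ and $\rho(m):=\|v-b\|+\|u-w\|$, so that $r(u)\le\rho(m)$. For $z\in S$ let
\begin{equation}\label{e}
e(m,z):=\la m^*,u-z\ra-\la y^*,v-b\ra-\la w^*,u-w\ra .
\end{equation}
This is the analogue of the linearization error used to transport subgradients in convex analysis \cite[Chapter XI]{HL}. For $(x,y)\in\gph F$ and $x'\in A$, direct expansion gives
\begin{equation}\label{identity}
\begin{split}
\la m^*,x-z\ra&=e(m,z)+\la y^*,y-b\ra+\la w^*,x-x'\ra+E,\\
E&:=\la u^*,x-u\ra-\la y^*,y-v\ra+\la w^*,x'-w\ra .
\end{split}
\end{equation}
Finally, for $t,s\ge0$ let
\[
M(z,t,s):=\{m^*: m\text{ is a multiplier},\ \|u-z\|\le t,\ \rho(m)\le s\}.
\]
Thus $M(z):=M(z,0,0)=D_c^*F(z,b)(B_{Y^*})+N_c(A,z)\cap B_{X^*}$.

\medskip
{\itshape Let $\varphi$ be a gauge and $\tau>0$. We use the following three conditions.

{\rm(i)} The strong BCQ holds at $z\in S$ with constant $\tau$ if $\cN(z)\subset\tau M(z)$.

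{\rm(ii)} The strong $\varphi$-BCQ holds around $a$ with constant $\tau$ and tolerance $\theta\in[0,1)$ if there is $\delta>0$ such that
\begin{equation}\label{phiBCQ}
\cN(z)\subset\frac{\tau\varphi(s)}{s}\,M\big(z,\tau\varphi(s),s\big)+\theta B_{X^*}\qquad\forall z\in S\cap B(a,\delta),\ \forall s\in(0,\delta).
\end{equation}

{\rm(iii)} The calibrated $\varphi$-BCQ holds around $a$ with constant $\tau$ if there are $\theta\in[0,1)$, $R\ge1$ and $\delta>0$ with the following property. For all $z\in S\cap B(a,\delta)$, $x^*\in\cN(z)$ and $s\in(0,\delta)$, with $t:=\tau\varphi(s)$, there are $\lambda\in[0,t/s]$ and a multiplier $m$ such that $\|u^*\|\le R$, $\|u-z\|+\rho(m)\le Rt$ and
\begin{equation}\label{cal}
\|x^*-\lambda m^*\|+\frac{\lambda}{t}\big(s+e(m,z)\big)\le\theta .
\end{equation}}

\begin{rem}
In the Fr\'echet and Clarke senses, (i) is taken from \cite{HHW}. If (i) holds at all $z\in S$ near $a$ with one constant, then (ii) holds for $\varphi(s)=s$ and $\theta=0$. For nonlinear $\varphi$, multipliers at nearby points cannot be avoided. For instance, the inequality $|x|^{3/2}\le0$ in $\R$ is subregular with exponent $2/3$, although $M(0)=\{0\}$. Condition (iii) serves to identify the best constant in \eqref{sub}.
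\end{rem}

\begin{pro}\label{tocal}
The strong $\varphi$-BCQ with constant $\tau$ and tolerance $\theta$ implies the calibrated $\varphi$-BCQ, in the same sense, with constant $5\tau/(1-\theta)$.
\end{pro}

\begin{proof}
Let $z$ and $s\le1$ be as in \eqref{phiBCQ}, and let $x^*\in\cN(z)$. Put $t_0:=\tau\varphi(s)$, $t:=5t_0/(1-\theta)$ and $\lambda:=t_0/s$, so that $\tau\varphi(1)\le\lambda\le t/s$. Take $m$ with $\|u-z\|\le t_0$, $\rho(m)\le s$ and $\|x^*-\lambda m^*\|\le\theta$. Then $\lambda\|m^*\|\le2$, and \eqref{e} gives $\lambda e(m,z)\le2t_0+\lambda s=3t_0$. Hence the left side of \eqref{cal} is at most $\theta+\frac45(1-\theta)<1$. The remaining bounds hold with $R:=1+2/(\tau\varphi(1))$.
\end{proof}

The next proposition extracts multipliers from an inexact penalty inequality. It requires no subsmoothness.

\begin{pro}\label{mult}
Let $z\in S$, $x^*\in B_{X^*}$, $\lambda,L>0$, $t_0,\Delta\ge0$ and $t_1>t_0+\Delta/L$. Suppose that
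\[
\la x^*,x-z\ra\le\lambda r(x)+\Delta\qquad\text{whenever }\|x-z\|\le t_1 .
\]
Then for each $\eps>0$ there is a multiplier $m$ such that
\begin{gather}
\|u-z\|\le t_0+\Delta/L,\qquad\lambda\rho(m)\le\la x^*,u-z\ra,\label{m1}\\
\|x^*-\lambda m^*\|\le L+\eps,\qquad t_0\|x^*-\lambda m^*\|+\lambda e(m,z)\le\Delta+\eps.\label{m2}
\end{gather}
\end{pro}

\begin{proof}
Let $\chi(u):=L\max\{\|u-z\|-t_0,0\}$ and consider the convex Lipschitz function
\[
H(u,v,w):=\lambda(\|v-b\|+\|u-w\|)-\la x^*,u-z\ra+\chi(u).
\]
On the closed set $\Omega:=\{(u,v,w)\in\gph F\times A:\|u-z\|\le t_1\}$ we have $H(u,v,w)\ge\chi(u)-\Delta$. Also $H(z,b,z)=0$. For $\kappa\in(0,1)$, Ekeland's principle gives $(u,v,w)\in\Omega$ with $H(u,v,w)\le0$ that minimizes $H+\kappa\|\cdot-(u,v,w)\|$ on $\Omega$. With $\rho:=\|v-b\|+\|u-w\|$ we obtain
\begin{equation}\label{m3}
\lambda\rho+\chi(u)\le\la x^*,u-z\ra\le\lambda\rho+\Delta .
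\end{equation}
This proves \eqref{m1}. In particular, the constraint $\|u-z\|\le t_1$ is inactive.

We apply Clarke's necessary condition for a local minimum on $\gph F\times A$, whose normal cone is the product of the two normal cones. It gives $\xi\in\partial\chi(u)$, functionals $y_0^*\in B_{Y^*}$ and $w_0^*\in B_{X^*}$ with $\la y_0^*,v-b\ra+\la w_0^*,u-w\ra=\rho$, and normals $(\tilde u^*,-\tilde y^*)\in N_c(\gph F,(u,v))$ and $\tilde w^*\in N_c(A,w)$ such that
\[
\|x^*-\xi-\lambda(\tilde u^*+w_0^*)\|\le\kappa,\qquad\lambda\|\tilde y^*-y_0^*\|\le\kappa,\qquad\lambda\|\tilde w^*-w_0^*\|\le\kappa .
\]
Dividing $(\tilde u^*,\tilde y^*,\tilde w^*)$ by $1+\kappa/\lambda$ produces a multiplier $m$. Since $\|\xi\|\le L$, we have
\[
x^*-\lambda m^*=\xi+O(\kappa),\qquad y^*=y_0^*+O(\kappa),\qquad w^*=w_0^*+O(\kappa)
\]
in norm, with constants independent of $\kappa$.

The nonnegative convex function $\chi$ vanishes on $z+t_0B_X$, so the subgradient inequality gives $\la\xi,u-z\ra\ge t_0\|\xi\|$. By \eqref{m1}, $\|u-z\|$ and $\rho$ are bounded independently of $\kappa$. Therefore \eqref{e} and \eqref{m3} yield
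\[
\lambda e(m,z)=\la x^*,u-z\ra-\lambda\rho-\la\xi,u-z\ra+O(\kappa)\le\Delta-t_0\|\xi\|+O(\kappa).
\]
Thus \eqref{m2} holds for small $\kappa$.
\end{proof}

\section{Applications to linear and nonlinear subregularity of (GEC)}

We start with the linear estimate. Outside Asplund spaces, a proper closed set may have no nonzero Fr\'echet normal at all \cite{FM}, so we use the metric sense. The proof of (ii) below adapts the argument of \cite{ZN09} and \cite[Theorem 4.3]{HHW}.

\begin{them}\label{linear}
Let $X$ and $Y$ be arbitrary Banach spaces and $\tau>0$.

{\rm(i)} If $d_S\le\tau r$ near $a$, then $\partial_cd_S(z)\subset\tau M(z)$ for all $z\in S$ near $a$.

{\rm(ii)} Let (GEC) be subsmooth along $S$ at $a$, and let $\theta\in[0,1)$. If $\partial_cd_S(z)\subset\tau M(z)+\theta B_{X^*}$ for all $z\in S$ near $a$, then $\tau(a)\le\tau/(1-\theta)$. When $X$ is an Asplund space, $\partial_cd_S(z)$ may be replaced by $\hat N(S,z)\cap B_{X^*}$.

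Consequently, under subsmoothness along $S$, metric subregularity at $a$ is equivalent to the strong BCQ in the metric sense at all $z\in S$ near $a$ with one constant. The infimum of these constants is $\tau(a)$.
\end{them}

\begin{proof}
(i) Let $z\in S$ be near $a$, $(h,k)\in T_c(\gph F,(z,b))$ and $h'\in T_c(A,z)$. Given $x_n\to z$ and $t_n\downarrow0$, choose $z_n\in S$ with $\|x_n-z_n\|\le d_S(x_n)+t_n^2$. Then $z_n\to z$. Hence there are $(h_n,k_n,h_n')\to(h,k,h')$ with $b+t_nk_n\in F(z_n+t_nh_n)$ and $z_n+t_nh_n'\in A$. For large $n$,
\begin{align*}
d_S(x_n+t_nh)-d_S(x_n)&\le d_S(z_n+t_nh_n)+t_n\|h_n-h\|+t_n^2\\
&\le\tau t_n(\|k_n\|+\|h_n-h_n'\|)+o(t_n).
\end{align*}
So $d_S^\circ(z;h)\le\tau(\|k\|+\|h-h'\|)$.

Let $x^*\in\partial_cd_S(z)$. By the last inequality, the origin minimizes the continuous convex function $\tau(\|k\|+\|h-h'\|)-\la x^*,h\ra$ on the convex cone $T_c(\gph F,(z,b))\times T_c(A,z)$. The convex sum rule gives $y^*\in B_{Y^*}$ and $w^*\in N_c(A,z)\cap B_{X^*}$ with $(x^*-\tau w^*,-\tau y^*)\in N_c(\gph F,(z,b))$. Thus $x^*\in\tau M(z)$.

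(ii) Fix $\gamma\in(\theta,1)$ and a small $\eps>0$, and put $R:=1+2/\tau$. For $x\notin S$ near $a$, take $z\in S$ and $x^*\in\cN(z)$ from Lemma \ref{proj}. Put $t:=\|x-z\|\le\|x-a\|/\gamma$. We claim that, for $x$ close enough to $a$,
\begin{equation}\label{lin}
\big(\gamma-\theta-(R+1)(\tau+1)\eps\big)t\le\tau r(x).
\end{equation}
This is clear if $\tau r(x)\ge t$. Otherwise, let $y\in F(x)$ and $x'\in A$ satisfy $\|y-b\|+\|x-x'\|<t/\tau$. There is a multiplier with $(u,v,w)=(z,b,z)$ and $\|x^*-\tau m^*\|\le\theta$. It satisfies $\|u^*\|\le R$ and $e(m,z)=0$. By \eqref{along}, the term $E$ in \eqref{identity} is at most $(R+1)(1+1/\tau)\eps t$. Hence
\[
\gamma t\le\la x^*,x-z\ra\le\theta t+\tau(\|y-b\|+\|x-x'\|)+(R+1)(\tau+1)\eps t .
\]
Taking the infimum over $y$ and $x'$ proves \eqref{lin}. Since $d_S(x)\le t$, the assertion follows on letting $\eps\downarrow0$ and $\gamma\uparrow1$.
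\end{proof}

In view of \eqref{three}, Theorem \ref{linear} contains \cite[Proposition 4.1 and Theorems 4.3 and 4.4]{HHW}. The next example shows that the Clarke sense cannot be used in its last assertion.

\begin{exa}
Let $\psi:\R\to\R$ be the convex function that interpolates $t^2$ piecewise affinely at $0$ and $\pm1/k$ $(k\ge1)$, continued affinely beyond $\pm1$. Let $f(x):=|x_2-\psi(x_1)|$, $F(x):=[f(x),+\infty)$, $A:=\R^2$, $a:=0$ and $b:=0$. Then $S=\gph\psi$ and $d_S\le f=r$.

Given $\eps>0$, the function $\psi$ is $\eps$-Lipschitz near $0$. For $z\in S$ and $x$ near $0$, every $\xi\in\partial_cf(z)$ therefore lies in $[-\eps,\eps]\times[-1,1]$ and satisfies $\la\xi,x-z\ra\le f(x)+2\eps|x_1-z_1|$. So $F$ is $\mathcal L$-subsmooth at $(a,b)$, and $M(z)\subset[-\eps,\eps]\times[-1,1]$. However, $N_c(S,z)=\R^2$ at each corner $z=(1/k,1/k^2)$, $k\ge2$. Hence the strong BCQ in the Clarke sense does not hold near $a$ with one constant.
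\end{exa}

We turn to general gauges. A normal to $S$ describes $S$ only infinitesimally, whereas \eqref{phiBCQ} involves a positive scale. The key step is to show that $\varphi$-subregularity and \eqref{int} limit how far $S$ can turn between these scales. Summing angles over scales is a familiar device for almost convex sets (cf.\ \cite{L}), and \eqref{shapiro} below is a contact property in the sense of Shapiro \cite{S}.

\begin{pro}\label{flat}
Suppose that (GEC) is $\omega$-subsmooth near $a$ and $\varphi$-subregular at $a$, and that $I(\varphi,\omega)<+\infty$. Then there are $\delta_0>0$ and a nondecreasing function $\sigma\ge0$ with $\sigma(0+)=0$ such that
\begin{equation}\label{flatineq}
\la x^*,x-z\ra\le d_S(x)+2t\sigma(2t)
\end{equation}
whenever $z\in S\cap B(a,\delta_0)$, $x^*\in N_c(S,z)\cap B_{X^*}$ and $\|x-z\|\le t<\delta_0$. In particular, $N_c(S,z)=\hat N(S,z)$ for these $z$.
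\end{pro}

\begin{proof}
\emph{Step 1: chords of the data.} Let $C$ be $\omega$-subsmooth near $c$, and let $p\ne p'$ be points of $C$ close to $c$. Put $\ell:=\|p'-p\|$ and $x:=p+\frac t\ell(p'-p)$, where $0<t\le\ell$. We claim that
\begin{equation}\label{chord}
d_C(x)\le26\,t\omega(\ell).
\end{equation}
If $x\notin C$, apply Lemma \ref{proj} with $\gamma=1/2$ to obtain $u\in C$ and $u^*\in N_c(C,u)$ with $\|u^*\|\le1$. Then $\|x-u\|\le2t$, so $\|p-u\|\le3t$ and $\|p'-u\|\le2\ell$. Consequently,
\[
\tfrac12d_C(x)\le\big(1-\tfrac t\ell\big)\la u^*,p-u\ra+\tfrac t\ell\la u^*,p'-u\ra\le3t\omega(3t)+2t\omega(2\ell)\le13\,t\omega(\ell).
\]

\emph{Step 2: chords of $S$.} Let $\tau$ satisfy \eqref{sub} and put $K:=26/\varphi(1)+52\tau$. We claim that, for some $\delta>0$,
\begin{equation}\label{chordS}
d_S\Big(z+t\frac{z'-z}{\|z'-z\|}\Big)\le K\varphi\big(t\omega(\|z'-z\|)\big)
\end{equation}
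for all $z,z'\in S\cap B(a,3\delta)$ and $0<t\le\|z'-z\|$. Denote the point on the left by $x$, and let $\beta$ be slightly larger than $26\,t\omega(\|z'-z\|)$. By \eqref{chord}, applied to $A$ and to $\gph F$, we have $d_A(x)<\beta$, and some $(u,v)\in\gph F$ satisfies $\|u-x\|+\|v-b\|<\beta$. Then $r(u)\le2\beta$, so $d_S(x)\le\beta+\tau\varphi(2\beta)$. Letting $\beta$ decrease and using \eqref{gauge}, we obtain \eqref{chordS}.

\emph{Step 3: tangent vectors.} Put $\sigma(\ell):=8K\sum_{\{k:\,\ell_k<\ell\}}\eta_k$. By Lemma \ref{series}, $\sigma(0+)=0$. Decrease $\delta$ so that $2\delta\le1$ and $\sigma(2\delta)\le1$. We show that
\begin{equation}\label{shapiro}
d\big(z'-z,T(S,z)\big)\le\sigma(\|z'-z\|)\,\|z'-z\|\qquad\forall z,z'\in S\cap B(a,\delta).
\end{equation}
Let $\ell:=\|z'-z\|\in(\ell_{n+1},\ell_n]$. Starting from $z_n:=z'$, we construct points $z_k\in S\cap B(a,3\delta)$, $k\ge n$, with
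\[
\ell_{k+1}/2\le\|z_k-z\|\le\ell_k .
\]
Given $z_k$, put $h_k:=(z_k-z)/\|z_k-z\|$ and $t:=\ell_{k+1}/2$. Since $t\omega(\ell_k)=\ell_{k+1}\omega(\ell_{k+1})$, inequality \eqref{chordS} gives $d_S(z+th_k)\le K\eta_{k+1}\ell_{k+1}$. As $S$ is closed, we can choose $z_{k+1}\in S$ with
\[
\|z_{k+1}-z-th_k\|\le2K\eta_{k+1}\ell_{k+1}\le\ell_{k+1}/4 .
\]
Then $\ell_{k+2}/2\le\ell_{k+1}/4\le\|z_{k+1}-z\|\le\ell_{k+1}<2\delta$, so the construction continues. Moreover,
\[
\|h_{k+1}-h_k\|\le\frac{2}{t}\|z_{k+1}-z-th_k\|\le8K\eta_{k+1}.
\]
Hence $(h_k)$ converges in norm. Its limit lies in $T(S,z)$ and is within $\sigma(\ell)$ of $h_n$. This proves \eqref{shapiro}.

\emph{Step 4: Clarke normals.} Let $z\in S\cap B(a,\delta)$ and $h\in T(S,z)$. Take $t_j\downarrow0$ and $h_j\to h$ with $z+t_jh_j\in S\cap B(a,\delta)$. Applying \eqref{shapiro} to the pair $\tilde z$, $z+t_jh_j$ and dividing by $t_j$, we get
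\[
\limsup_{\tilde z\to z,\ \tilde z\in S}d\big(h,T(S,\tilde z)\big)\le\|h-h_j\|+\sigma(t_j\|h_j\|+t_j)\|h_j\|
\]
for each $j$. The right side tends to zero, so $h\in T_c(S,z)$ by Lemma \ref{treiman}. Thus every $x^*\in N_c(S,z)\cap B_{X^*}$ is nonpositive on $T(S,z)$, and \eqref{shapiro} gives
\[
\la x^*,z'-z\ra\le\sigma(\|z'-z\|)\|z'-z\|\qquad\forall z'\in S\cap B(a,\delta).
\]
Let $\delta_0:=\delta/3$, and let $z,x,t$ be as in the statement. Each $z'\in S$ with $\|x-z'\|\le\|x-z\|$ satisfies $\|z'-z\|\le2t$, so $\la x^*,x-z\ra\le\|x-z'\|+2t\sigma(2t)$. The infimum over these $z'$ gives \eqref{flatineq}.
\end{proof}

The next proposition supplies the converse direction. It is also used in the counterexamples.

\begin{pro}\label{suff}
Suppose that (GEC) is $\omega$-subsmooth near $a$ and that $\varphi(t\omega(t))=o(t)$. Suppose that the calibrated $\varphi$-BCQ holds around $a$, in any of the three senses, with parameters $\tau,\theta,R$. Let $\gamma\in(\theta,1)$. Then, for all $x\in X$ and $z\in S$ close enough to $a$ and all $x^*\in\cN(z)$,
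\[
\la x^*,x-z\ra\ge\gamma\|x-z\|\quad\Longrightarrow\quad\|x-z\|\le\tau\varphi(r(x)).
\]
\end{pro}

\begin{proof}
Put $t:=\|x-z\|$, and suppose that $\la x^*,x-z\ra\ge\gamma t$ and $t>\tau\varphi(r(x))$. Since $t$ is small, we can write $t=\tau\varphi(s)$ with $s\in(0,1)$ small. Then $r(x)<s$, so there are $y\in F(x)$ and $x'\in A$ with $\|y-b\|+\|x-x'\|<s$. Take $\lambda$ and $m$ as in \eqref{cal}. With $K:=1+R+1/(\tau\varphi(1))$ we have
\[
\|x-u\|+\|y-v\|\le Kt,\qquad\|x'-w\|\le Kt .
\]
All these points are close to $(a,b)$ or $a$. By $\omega$-subsmoothness, the term $E$ in \eqref{identity} is therefore at most $(R+1)K^2t\omega(t)$. Using \eqref{identity}, \eqref{cal} and $\lambda\le t/s$, we obtain
\[
\gamma t\le t\|x^*-\lambda m^*\|+\lambda\big(e(m,z)+s+E\big)\le\theta t+(R+1)K^2t\,\frac{t\omega(t)}{s}.
\]
So $t\omega(t)/s\ge(\gamma-\theta)/((R+1)K^2)$. On the other hand, \eqref{gauge} gives
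\[
\min\Big\{1,\frac{t\omega(t)}s\Big\}\le\frac{\varphi(t\omega(t))}{\varphi(s)}=\tau\frac{\varphi(t\omega(t))}{t}.
\]
These two bounds are incompatible for small $t$.
\end{proof}

We can now prove the main result.

\begin{them}\label{main}
Let $X$ and $Y$ be arbitrary Banach spaces, let (GEC) be $\omega$-subsmooth near $a$, and let $\varphi$ be a gauge with $I(\varphi,\omega)<+\infty$. The following statements are equivalent.

{\rm(i)} (GEC) is $\varphi$-subregular at $a$.

{\rm(ii)} For every tolerance $\theta\in(0,1)$, the strong $\varphi$-BCQ holds around $a$ in the Clarke sense with some constant.

{\rm(iii)} The strong $\varphi$-BCQ holds around $a$ in the metric sense with some constant and some tolerance $\theta<1$.

Moreover, in both the Clarke and the metric sense,
\begin{equation}\label{modulus}
\tau_\varphi(a)=\inf\{\tau>0:\text{the calibrated $\varphi$-BCQ holds around $a$ with constant }\tau\}.
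\end{equation}
If $X$ is an Asplund space, the Fr\'echet sense may also be used in {\rm(iii)} and \eqref{modulus}.
\end{them}

\begin{proof}
\emph{The sufficiency part.} Suppose that the calibrated $\varphi$-BCQ holds with constant $\tau$ in the metric sense, or in the Fr\'echet sense with $X$ Asplund. Fix $\gamma\in(\theta,1)$. For $x\notin S$ near $a$, Lemma \ref{proj} gives $z\in S$ near $a$ and $x^*\in\cN(z)$ with $\la x^*,x-z\ra\ge\gamma\|x-z\|$. By Lemma \ref{series} and Proposition \ref{suff},
\[
d_S(x)\le\|x-z\|\le\tau\varphi(r(x)).
\]
This proves ``$\le$'' in \eqref{modulus}. Together with Proposition \ref{tocal}, it also proves (iii)$\Rightarrow$(i). The implication (ii)$\Rightarrow$(iii) follows from \eqref{three}.

\emph{The necessity part.} Suppose that \eqref{sub} holds with a constant $\tau_0>0$. Take $\delta_0$ and $\sigma$ from Proposition \ref{flat}, and let $z\in S$ be near $a$ and $x^*\in N_c(S,z)\cap B_{X^*}$. Below, $s\in(0,1)$ is smaller than a bound that does not depend on $z$ or $x^*$.

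To prove (ii), fix $\theta\in(0,1)$. Put $K:=5/\theta$, $t:=K\tau_0\varphi(s)$ and $\lambda:=t/s$. For small $s$ we have $2\sigma(2t)\le1/K$. By \eqref{gauge}, $\varphi(r(x))\le\varphi(s)(1+r(x)/s)$. Hence \eqref{flatineq} gives
\begin{equation}\label{pen}
\la x^*,x-z\ra\le\frac{\lambda r(x)+2t}{K}\qquad\text{whenever }\|x-z\|\le t .
\end{equation}
Apply Proposition \ref{mult} with $t_0=0$, $t_1=t$, $\Delta=2t/K$ and $L=\eps=\theta/2$. This is allowed because $\Delta/L=4t/5$. We obtain a multiplier with $\|u-z\|\le t$ and $\|x^*-\lambda m^*\|\le\theta$. By \eqref{m1} and \eqref{pen}, $\lambda\rho(m)\le(\lambda\rho(m)+2t)/K$, so $\rho(m)\le t/\lambda=s$. Thus \eqref{phiBCQ} holds with constant $K\tau_0$.

It remains to prove ``$\ge$'' in \eqref{modulus}. Fix $\tau>\tau_0$ and $\theta\in(\tau_0/\tau,1)$. Let $\varphi'_+$ denote the right derivative, and put
\[
t:=\tau\varphi(s),\qquad\lambda:=\tau_0\varphi'_+(s),\qquad\Delta:=\tau_0\varphi(s)-\lambda s+6t\sigma(6t).
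\]
Concavity gives $\Delta\ge0$ and $0<\lambda_0:=\tau_0\varphi'_+(1)\le\lambda\le t/s$. For small $s$ we have $\Delta+\lambda s<\theta t$. Since $\varphi$ lies below its tangent line at $s$, inequality \eqref{flatineq} yields
\[
\la x^*,x-z\ra\le\tau_0\varphi(r(x))+6t\sigma(6t)\le\lambda r(x)+\Delta\qquad\text{whenever }\|x-z\|\le3t .
\]
Apply Proposition \ref{mult} with $t_0=t$, $t_1=3t$, $L=1$ and $\eps=\min\{1,\theta t-\Delta-\lambda s\}$. The second inequality in \eqref{m2} gives \eqref{cal}. The other estimates give $\|u-z\|\le2t$, $\rho(m)\le2t/\lambda_0$ and $\|u^*\|\le1+3/\lambda_0$. So the calibrated $\varphi$-BCQ holds in the Clarke sense, and hence in all three senses, with constant $\tau$ and $R=2+3/\lambda_0$.
\end{proof}

The following theorem shows that no pair of gauges can be added to those covered by Theorem \ref{main}. Its second construction is modelled on the slowly turning curves commonly used to test Dini conditions.

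\begin{them}\label{sharp}
Let $\varphi$ and $\omega$ be gauges with $I(\varphi,\omega)=+\infty$. Then there is a (GEC) with $A=X=\R$ or $A=X=\R^2$, and with $Y=\R$, that has the following properties. It is $\omega$-subsmooth near $0$ and $\varphi$-subregular at $0$, but the strong $\varphi$-BCQ fails around $0$ in all three senses, for every constant and every tolerance $\theta<1$.
\end{them}

\begin{proof}
We take $b=0$ and $F(x)=[f(x),+\infty)$, where $f\ge0$ is Lipschitz on the Euclidean space $X$. Then $r=f$. The nonzero Clarke normals to $\gph F$ occur at points $(u,f(u))$ and have the form $\beta(\xi,-1)$, with $\beta>0$ and $\xi\in\partial_cf(u)$.

In both cases below, $f$ is a supremum of $C^1$ functions $f_i$ with
\begin{equation}\label{grad}
\|\nabla f_i(x)-\nabla f_i(x')\|\le\omega(\|x-x'\|).
\end{equation}
By the mean value theorem, for $c\in(0,1)$,
\[
f_i(u+ch)\le(1-c)f_i(u)+cf_i(u+h)+c\|h\|\omega(\|h\|).
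\]
This inequality passes to $f$ and gives $f^\circ(u;h)\le f(u+h)-f(u)+\|h\|\omega(\|h\|)$. Hence (GEC) is $\omega$-subsmooth near $0$. It suffices to disprove the strong $\varphi$-BCQ in the Fr\'echet sense. We use the notation \eqref{notation}.

\emph{Case 1: $\limsup_{t\downarrow0}\mu(t)/t>c$ for some $c>0$.} Let $t_0:=1$. For $j\ge1$, first choose $s_j\in(0,1/j)$ with $j\varphi(s_j)\le t_{j-1}/4$. Then choose $t_j\in(0,t_{j-1}/8)$ with
\[
\mu(t_j)\ge ct_j,\qquad j^2\omega(t_j)\varphi(s_j)\le s_j .
\]
On $\R$, define
\[
f_j(x):=\frac12\int_{|x-2t_j|}^{t_j}\omega(t)\,dt,\qquad f:=\max\Big\{0,\sup_{j\ge1}f_j\Big\}.
\]
Each $f_j$ is concave, satisfies \eqref{grad}, and is positive exactly on $(t_j,3t_j)$. These intervals are disjoint, and $S$ is the complement of their union. Since $f_j(2t_j)\ge t_j\omega(t_j)/4$, concavity and \eqref{gauge} give, for $x\in(t_j,3t_j)$,
\[
f(x)\ge\frac{d_S(x)}{4t_j}\,t_j\omega(t_j),\qquad\varphi(f(x))\ge\frac{d_S(x)}{4t_j}\mu(t_j)\ge\frac c4d_S(x).
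\]
So (GEC) is $\varphi$-subregular at $0$.

Now $1\in\hat N(S,t_j)$, and $f$ is $\omega(t_j)$-Lipschitz on $(-\infty,t_{j-1})$. For $j\ge\tau$, this half-line contains all $u$ with $|u-t_j|\le\tau\varphi(s_j)$. Thus \eqref{phiBCQ} with $z=t_j$ and $s=s_j$ would give
\[
1\le\frac{\tau\varphi(s_j)}{s_j}\omega(t_j)+\theta\le\frac1j+\theta,
\]
which is false for large $j$.

\emph{Case 2: $\mu(t)=o(t)$.} By Lemma \ref{series}, $\sum_k\eta_k=+\infty$. Split the indices into the finite blocks $\{k:2^{-j-1}<\mu(\ell_k)\le2^{-j}\}$, $j\in\mathbb Z$. Let $J$ consist of the largest index of each nonempty block. If $k'$ is the largest index of a block, then the sum of $\eta_k$ over that block is at most $2\mu(\ell_{k'})\sum_{k\le k'}\ell_k^{-1}\le4\eta_{k'}$. Therefore
\begin{equation}\label{J}
\sum_{k\in J}\eta_k=+\infty,\qquad\sum_{k\in J,\ k\ge n}\mu(\ell_k)\le4\mu(\ell_n)\quad\forall n\ge0,
\end{equation}
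where the second estimate holds because $J$ meets each block at most once.

Let $g_J(t):=g(\ell_k)$ if $t\in(\ell_{k+1},\ell_k]$ with $k\in J$, and $g_J(t):=0$ for all other $t>0$. Then $g_J\le g$. For $k\in J$, the integral of $g_J\,d\omega$ over $(\ell_{k+1},\ell_k]$ equals $\eta_k/2$. Hence the continuous function
\[
\vartheta(t):=\int_t^{+\infty}g_J\,d\omega\qquad(t>0)
\]
tends to $+\infty$ as $t\downarrow0$. For $T\in(\ell_{n+1},\ell_n]$, Fubini's theorem and \eqref{J} give
\[
\int_0^T(\vartheta(t)-\vartheta(T))\,dt=\int_0^Ttg_J(t)\,d\omega(t)\le Tg(T)\omega(T)+\frac12\sum_{k\in J,\ k>n}\mu(\ell_k)\le3\mu(T).
\]
For $p\in\R$ and $T\in(0,1]$, define
\[
\psi(p):=\int_0^p\sin\vartheta(|t|)\,dt,\qquad\psi_T(p):=\int_0^p\sin\vartheta(\max\{|t|,T\})\,dt .
\]
The preceding estimate, the bound $g_J\le g(T)$ on $[T,+\infty)$ and the subadditivity of $\omega$ show that
\begin{equation}\label{psi}
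|\psi(p)-\psi_T(p)|\le3\mu(T),\qquad|\psi_T'(p)-\psi_T'(p')|\le g(T)\omega(|p-p'|).
\end{equation}
On $\R^2$, let
\[
f(x):=\sup_{0<T\le1}\frac{\max\{0,\ |x_2-\psi_T(x_1)|-3\mu(T)\}}{g(T)} .
\]
This function is Lipschitz because $g(T)\ge g(1)>0$. By \eqref{psi}, it is a supremum of functions satisfying \eqref{grad}, and it vanishes on $\gph\psi$. Put $D:=|x_2-\psi(x_1)|$. If $D\ge7\mu(T)$, then $f(x)\ge\mu(T)/g(T)=T\omega(T)$. Hence $S=\gph\psi$. For small $D>0$, choosing $T$ with $D=7\mu(T)$ gives $d_S(x)\le D\le7\varphi(f(x))$. So (GEC) is $\varphi$-subregular at $0$.

Choose $p_j\downarrow0$ and $q_j\in(0,p_j/j)$ with $\sin\vartheta(p_j)=-1$ and $\sin\vartheta(q_j)=1$. Put
\[
z_j:=(q_j,\psi(q_j)),\qquad z_j':=(p_j,\psi(p_j)),\qquad x^*:=(1,-1)/\sqrt2 .
\]
Since $\psi'(q_j)=1$, we have $x^*\in\hat N(S,z_j)$. By \eqref{psi} with $T=p=p_j$, we have $|\psi(p_j)+p_j|\le3\mu(p_j)=o(p_j)$. Also $\|z_j\|=o(p_j)$. Therefore
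\[
\frac{\la x^*,z_j'-z_j\ra}{\|z_j'-z_j\|}\to1 .
\]
If the strong $\varphi$-BCQ held, Propositions \ref{tocal} and \ref{suff} would give $z_j'=z_j$ for large $j$, because $r(z_j')=0$. This is a contradiction.
\end{proof}

We finish with two consequences for ordinary metric subregularity. The first is a converse of \cite[Theorem 4.3]{HHW} for $\omega$-subsmooth data.

\begin{coro}
Let (GEC) be $\omega$-subsmooth near $a$ for some $\omega$. Then it is metrically subregular at $a$ if and only if the strong BCQ holds in the Clarke sense at all $z\in S$ near $a$ with one constant.
\end{coro}

\begin{proof}
For $\varphi(s)=s$ one has $I(\varphi,\omega)=\omega(1)$. Under metric subregularity, the three senses therefore coincide near $a$ by Proposition \ref{flat}. Since $\omega$-subsmoothness implies subsmoothness along $S$, both directions follow from Theorem \ref{linear}.
\end{proof}

The second shows that, for smooth equations, a H\"older estimate above the threshold implies a linear one. No assumption is made on the range of the derivative.

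\begin{coro}\label{gap}
Let $G:X\to Y$ be a continuous mapping between Banach spaces with $G(a)=b$. Suppose that $G$ is Fr\'echet differentiable near $a$, with a derivative that is H\"older continuous of exponent $\alpha\in(0,1]$. If
\[
d(x,G^{-1}(b))\le c\,\|G(x)-b\|^q\quad\text{for all $x$ near $a$}
\]
with some $c>0$ and $q\in(\frac1{1+\alpha},1]$, then such an estimate also holds with $q=1$.
\end{coro}

\begin{proof}
Take $F(x)=\{G(x)\}$, $A=X$, $\varphi(s)=s^q$ and $\omega(t)=Lt^\alpha$, where $L>0$ is a H\"older constant of $G'$. For $u$ near $a$ we have $D_c^*F(u,G(u))(y^*)=\{G'(u)^*y^*\}$. So (GEC) is $\omega$-subsmooth near $a$. Also $I(\varphi,\omega)$ is a multiple of $\int_0^1t^{q(1+\alpha)-2}dt$, which is finite.

By Theorem \ref{main}, \eqref{phiBCQ} holds in the Clarke sense with $\theta=1/4$ and some $\tau$. Fix a small $s>0$ for which $t:=\tau s^q$ satisfies
\[
t\omega(t)/s=L\tau^{1+\alpha}s^{q(1+\alpha)-1}\le1/4 .
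\]
For $z\in S$ near $a$ we have $M(z,t,s)\subset M(z)+\omega(t)B_{X^*}$. Hence
\[
N_c(S,z)\cap B_{X^*}\subset\frac tsM(z)+\frac12B_{X^*},
\]
and Theorem \ref{linear}(ii) gives metric subregularity.
\end{proof}

\begin{rem}
The mapping $G(x)=|x|^{1+\alpha}$ on $\R$ shows that Corollary \ref{gap} fails for $q=1/(1+\alpha)$.

For smooth inequalities, intermediate exponents do occur. Let $A=X=\R^2$, $a=0$, $b=0$ and $F(x)=(x_2-x_1^4,\ x_1^2x_2)+\R^2_+$, with the sum norm on $Y=\R^2$. The data are $\omega$-subsmooth near $0$ with a linear $\omega$, and $S=\{x:x_2\le0\}$. For $0<x_2<1$, treating the cases $x_1^4\le x_2/2$ and $x_1^4>x_2/2$ separately gives $r(x)\ge x_2^{3/2}/2$. On the curve $x_2=x_1^4$ one has $r(x)=x_2^{3/2}$. The best exponent is therefore $2/3$. This system has no uniform strong BCQ near $0$, but by Theorem \ref{main} it has the strong $\varphi$-BCQ for $\varphi(s)=s^{2/3}$.
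\end{rem}

\end{document}
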